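\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\surf}{surf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{What is the optimal shape of a longitudinal fin\\ in a laminar shear flow?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a prescribed convective coefficient, optimizing a fin of given volume is an ill-posed problem, because wrinkles create surface without using material. We drop this coefficient and solve for the flow and the temperature around the fin. The setting is a periodic array of fins parallel to a laminar shear flow, with no axial conduction and a base temperature growing exponentially downstream. We prove that L\'ev\^eque's boundary layer formula is an upper bound on the heat flux, for every rectifiable profile and every P\'eclet number. Hence fins that multiply the wetted surface by $S>1$ multiply the flux by less than $S^{2/3}$. For perfect conductors this value is the supremum, and it is approached by non-Smirnov curves of Keldysh--Lavrentiev type, whereas the supremum over all Lipschitz graphs is $2$. For a finite conductivity and a volume constraint, the optimal flux is finite, and we express its growth exponents through the universal integral means spectrum of conformal maps. The surface bound extends, with its sharp constant, to pressure-driven flows in simply connected ducts with analytic boundary.
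\end{abstract}

\noindent\textbf{Keywords:} forced convection, shape optimization, Graetz--L\'ev\^eque problem, isoperimetric inequality, harmonic measure, volume constraint, surface constraint.

\medskip
\noindent\textbf{AMS classification:} 49Q10, 80A19, 30C55, 30C85, 35J20.

\section{Introduction}

A fin increases the heat exchanged between a wall and a fluid by enlarging their common surface. Its performance is measured by its \emph{effectiveness}, the ratio between the heat fluxes through the finned wall and through the bare one. Material and wetted surface both have a cost, and one wants to know how much effectiveness a given amount of either can buy.

The classical theory represents the fluid by a convective coefficient $h$ that does not depend on the shape. If the slope of the profile is also neglected in the surface element, the best fin of given volume is the one found by Schmidt \cite{Schmidt} and justified by Duffin \cite{Duffin}. Marck, Nadin and Privat \cite{MNP} kept the exact surface element in a one-dimensional model of an axisymmetric fin, and studied a volume constraint and a surface constraint. Under the first one they proved that the flux is unbounded, along sequences of increasingly wrinkled profiles. They pointed out that such profiles put the model in doubt, that $h$ really depends on the flow and on the geometry, and that the main difficulty of the design problem is the coupling with the fluid. This leaves a basic question. What does a wrinkle gain once the fluid in it is allowed to slow down and to warm up?

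The aim of this article is to answer that question for longitudinal fins in a laminar shear flow, with no restriction on the complexity of the profile. The velocity is an exact solution of the Navier--Stokes equations. The temperature solves the Graetz convection--diffusion equation, with a base temperature growing exponentially downstream. We obtain the following results.
\begin{itemize}
\item If the wetted surface is multiplied by at most $S>1$, the supremum of the effectiveness of perfectly conducting fins is exactly $S^{2/3}$, whereas a constant $h$ predicts $S$. The profiles that reach this value at high P\'eclet number are those with uniform shear stress. They exist, but none of them is Lipschitz.
\item A fin whose profile is a Lipschitz graph can at most double the flux, whatever its surface, volume and conductivity. The factor $2$ is sharp for perfect conductors.
\item For a finite conductivity and a given volume, the supremum is finite. Its growth exponents are explicit functions of the root $\gamma$ of $B(2\gamma)=3\gamma-1$, where $B$ is the universal integral means spectrum of bounded univalent functions. Truncated snowflakes come arbitrarily close to these exponents.
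\end{itemize}
The first two statements come from an inequality of independent interest. L\'ev\^eque's formula \cite{Leveque} gives the flux across a thin thermal layer as the integral of the cube root of the wall shear stress. It is commonly used as an approximation at high P\'eclet number \cite{ShahLondon}. We show that in our model it is an exact upper bound, at every P\'eclet number and for every rectifiable profile.

Let us situate these results. Conformal maps were used to compute shear flows over ribs in \cite{Bechert}, and pure conduction from fractal-like walls in \cite{Blyth}. In physics, the impedance of rough electrodes has been related to the multifractal spectrum of harmonic measure \cite{Halsey}. Rigorous bounds on convective transport are known when the flow is the design variable and the walls are flat \cite{DT}, and planar flows and walls have recently been optimized together numerically \cite{PA}. We know of no earlier sharp bound over all cross-sections for the present problem.

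Several tools are borrowed. Test functions of the distance to the boundary are classical \cite{PW}, and we rely on the theory of parallel curves of Fiala and Hartman \cite{Fiala,Hartman}. Our use of the hyperbolic isoperimetric inequality is inspired by Kulikov \cite{Kulikov}. Non-circular curves on which harmonic measure is proportional to length were discovered by Keldysh and Lavrentiev \cite{KL}, and we construct them with ideas from \cite{DSS,AAN}. The snowflakes follow the fractal approximation method of \cite{CJ,Makarov,BS}.

The model is set up in Section \ref{sec:model}. Section \ref{sec:opt} states the optimal design problems and the main results, and then proves them. Section \ref{sec:ccl} treats ducts and lists the questions that remain open.

\section{Modeling of a longitudinal fin}\label{sec:model}
\subsection{Graetz model of the flow and the temperature}

We identify the cross-section with $\CC$, with coordinate $Z=X+iY$, and denote by $\xi$ the streamwise coordinate. The wall is $\{Y\leq0\}$ and its boundary is called the \emph{base}. A \emph{fin} (wall included) is a closed connected set $K\subset\CC$ such that
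\begin{itemize}
\item[$\mathbf{(H_1)}$] $K+L=K$ and $\{Y\leq 0\}\subset K\subset\{Y\leq H\}$ for some $L,H>0$;
\item[$\mathbf{(H_2)}$] the component $\Omega$ of $\CC\setminus K$ containing $\{Y>H\}$ is bounded by a curve $\Gamma$, the \emph{profile}, which is a Jordan curve in the cylinder $\CC/L\Z$.
\end{itemize}
The other components of $\CC\setminus K$, if any, are sealed cavities where the fluid is at rest. The period $L$ is free. Integrals over periodic sets are taken over one period, and $\langle f\rangle=\frac1L\int_0^Lf(x)\,dx$.

The fluid moves along the $\xi$-axis at constant pressure, with unit shear rate far from the wall. The Navier--Stokes equations reduce to the following problem for its speed $w$, a continuous function:
$$
\Delta w=0\ \text{ in }\Omega,\qquad w=0\ \text{ outside }\Omega,\qquad w-Y\ \text{ bounded in }\Omega .
$$
The conductivity $\kappa$ equals $k\geq1$ in $K$ and $1$ elsewhere. Without axial conduction, the excess temperature solves $w\,\partial_\xi T=\operatorname{div}(\kappa\nabla T)$, where $\nabla$ acts on the cross-section. We impose $T=e^{\xi}$ on the base. Then $T=e^\xi\theta$, with
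\begin{equation}\label{eq:theta}
-\operatorname{div}(\kappa\nabla\theta)+w\theta=0\ \text{ in }\{Y>0\},\qquad \theta|_{Y=0}=1,\qquad \theta\to0\ \text{ as }Y\to+\infty .
\end{equation}

\begin{remark}\label{rk:model}
Exponential heating is one of the standard conditions giving a thermally developed regime \cite{ShahLondon}. Up to scaling, Equation \eqref{eq:theta} is also the Laplace transform in $\xi$ of the problem where the base temperature jumps at $\xi=0$. If $\alpha$ is the diffusivity of the fluid, $s$ the shear rate and $\lambda$ the growth rate of the base temperature, our unit of length in the cross-section is $(\alpha/(s\lambda))^{1/3}$, the thickness of the thermal layer on the bare wall. Dilating a fin by a factor $R$ thus amounts to multiplying the P\'eclet number by $R^3$.
\end{remark}

Let $\HH=\{z=x+iy,\ y>0\}$ and let $\D$ be the unit disc. The Riemann mapping theorem, applied to $\exp(2\pi i\Omega/L)\cup\{0\}$, provides a conformal map $\phi:\HH\to\Omega$ such that $\phi(z)-z$ is a holomorphic function of $q=e^{2\pi iz/L}\in\D$. In particular $\phi'=1$ at $q=0$. By the maximum principle,
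\begin{equation}\label{eq:w}
w(\phi(z))=y\leq\im\phi(z).
\end{equation}
We use without further comment the classical theorems on conformal maps and Hardy spaces found in \cite{Duren,Pom}. If $\Gamma$ is rectifiable, then $\phi'$ belongs to the Hardy space $H^1$ as a function of $q$. The \emph{wall shear stress} $\tau(\phi(x))=1/|\phi'(x)|$ is then defined almost everywhere, and $\frac1L\int_\Gamma\tau\,ds=1$. Thus all fins are compared at the same friction force.

\subsection{The cost functional $F_k(K)$}

The heat flux through the base, per unit width, is the energy of the solution of \eqref{eq:theta}:
$$
F_k(K)=\frac1L\inf_\theta\int_{\{Y>0\}}\big(\kappa|\nabla\theta|^2+w\theta^2\big).
$$
The infimum is over $L$-periodic Lipschitz functions equal to $1$ on the base and to $0$ for large $Y$. By convexity, $F_k(K)$ is unchanged if $L$ is replaced by one of its multiples. The flux $F_\infty(K)$ of a perfect conductor is defined by requiring also that $\theta=1$ near $\CC\setminus\Omega$. Clearly $F_k\leq F_\infty$.

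For the bare wall, the solution is $\Theta(Y)$, where $\Theta=\Ai/\Ai(0)$ and $\Ai$ is the Airy function. The flux is
$$
c_0=\int_0^\infty\big(\Theta'(s)^2+s\Theta(s)^2\big)\,ds=-\frac{\Ai'(0)}{\Ai(0)}\simeq0.729 .
$$
The \emph{effectiveness} of $K$ is $E_k(K)=F_k(K)/c_0$.

For a continuous $L$-periodic function $W\geq0$ on $\HH$, integrable on $\{y<1\}$, set
$$
\E(W)=\frac1L\inf\Big\{\int_{\HH}\big(|\nabla\theta|^2+W\theta^2\big),\ \ \theta\text{ periodic},\ 0\leq\theta\leq1,\ \theta|_{y=0}=1\Big\}.
$$
By cut-off and mollification, one may restrict the infimum to smooth functions equal to $1$ near $y=0$ and to $0$ for large $y$. The conformal invariance of the Dirichlet integral then gives, for every $R>0$,
\begin{equation}\label{eq:conf}
F_\infty(RK)=R^{-1}\,\E\big(R^3y|\phi'|^2\big).
\end{equation}
The next lemma is the usual thin layer computation.

\begin{lemma}\label{lem:layer}
If $W(x+iy)/y\to m(x)^3$ as $y\to0$ for almost every $x$, then
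$$
\liminf_{R\to\infty}R^{-1}\E(R^3W)\geq c_0\langle m\rangle .
$$
\end{lemma}

\begin{proof}
Let $e_T(a)=\min\{\int_0^T(u'^2+asu^2)\,ds,\ u(0)=1\}$. This function is continuous and nondecreasing in $a\geq0$, and it increases to $c_0a^{1/3}$ as $T\to\infty$. Dropping $\partial_x\theta$ and setting $s=Ry$, we get
$$
R^{-1}\E(R^3W)\geq\Big\langle e_T\Big(\inf_{0<y<T/R}W/y\Big)\Big\rangle .
$$
Let $R\to\infty$ using Fatou's lemma, and then let $T\to\infty$.
\end{proof}

\section{Optimal design problems for a fin in a shear flow}\label{sec:opt}
\subsection{The optimal design problems}

Let $\vol(K)$ be the area of one period of $K\cap\{Y>0\}$ and $\surf(K)$ the length of one period of $\Gamma$, both divided by $L$. When $\Gamma$ is rectifiable, $\surf(K)=\langle|\phi'|\rangle$. We consider the two constraints of \cite{MNP}.

\begin{quote}
\textbf{Optimal design problem with surface or volume constraint.}
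\textit{Given $S>1$ and $V>0$, determine
$$
\mathcal S_k(S)=\sup\{E_k(K),\ \surf(K)\leq S\}
$$
and
$$
\mathcal V_k(V)=\sup\{E_k(K),\ \vol(K)\leq V\},
$$
where $K$ ranges over all fins.}
\end{quote}

The second problem involves the universal integral means spectrum. For $t\geq0$, it is defined by
$$
B(t)=\limsup_{\rho\to1}\ \frac{1}{|\log(1-\rho)|}\,\log\ \sup_f\int_0^{2\pi}|f'(\rho e^{ix})|^t\,dx,
$$
where $f$ ranges over the univalent maps from $\D$ into $\D$. Taking the supremum after the upper limit gives the same number \cite{CJ,Makarov}. The function $B$ is convex, $B(0)=0$, and $B(t')-B(t)\leq t'-t$ for $t'\geq t$ by the Schwarz--Pick lemma. It is known that $B(t)>0$ for $t>0$ \cite[Chapter 8]{Pom} and that $B(1)<1/2$ \cite{CP}. Hence $t\mapsto 3t-1-B(2t)$ is strictly increasing, and there is a unique $\gamma$ such that
\begin{equation}\label{eq:gamma}
B(2\gamma)=3\gamma-1,\qquad \tfrac13<\gamma<\tfrac12 .
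\end{equation}

\subsection{Main results: maximizing the flux with a surface or a volume constraint}

Our first result says that L\'ev\^eque's formula never underestimates the flux.

\begin{theorem}\label{th:lev}
Let $K$ be a fin with rectifiable profile, and set
$$
I(K)=\frac1L\int_\Gamma\tau^{1/3}\,ds=\big\langle|\phi'|^{2/3}\big\rangle .
$$
Then $E_k(K)\leq I(K)$ for every $k\in[1,\infty]$, and $E_\infty(RK)\to I(K)$ as $R\to\infty$.
\end{theorem}

It leads to the exact solution of the surface problem for perfect conductors.

\begin{theorem}\label{th:surf}
Let $S>1$.
\begin{enumerate}
\item One has $\mathcal S_\infty(S)=S^{2/3}$, and the supremum is not attained. Moreover, $\mathcal S_k(S)\leq S^{2/3}$ for finite $k$, and $\mathcal S_k(S)\to S^{2/3}$ as $k\to\infty$.
\item A fin with $\surf(K)\leq S$ satisfies $E_\infty(RK)\to S^{2/3}$ as $R\to\infty$ if and only if $\tau=1/S$ almost everywhere on $\Gamma$. Such fins exist, and their fluid domain is never a Smirnov domain.
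\item The supremum of $E_\infty$ over the fins whose profile is a Lipschitz graph $Y=a(X)$, with no constraint on surface or volume, is equal to $2$.
\end{enumerate}
\end{theorem}

Recall that $\Omega$ is a \emph{Smirnov domain} if $\log|\phi'|$ is the Poisson integral of its boundary values. This holds whenever $\Gamma$ is a chord-arc curve, and in particular whenever it is Lipschitz \cite[Chapter 7]{Pom}.

Under a volume constraint, and in contrast with \cite{MNP}, the optimal flux is finite.

\begin{theorem}\label{th:vol}
Let $\gamma$ be given by \eqref{eq:gamma}. For $1\leq k<\infty$ and $V\geq1/k$, set
$$
\Lambda=\min\big\{k^{1/(3\gamma)},\ (kV)^{1/(3\gamma+1)}\big\}.
$$
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $k$ and $V$, such that
$$
C_\varepsilon^{-1}\Lambda^{3\gamma-1-\varepsilon}\leq\mathcal V_k(V)\leq C_\varepsilon\Lambda^{3\gamma-1+\varepsilon}.
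$$
\end{theorem}

\begin{remark}
The fins giving the lower bound are hollow. Their height and period are of order $\Lambda$, and they carry about $\log\Lambda$ generations of ribs upon ribs. Some such complexity is unavoidable: by Theorem \ref{th:surf}, a fin of effectiveness $E>2$ has surface at least $E^{3/2}$, and its profile is not a Lipschitz graph. Theorem \ref{th:vol} also shows that finding the numerical value of the optimal exponents is equivalent to solving \eqref{eq:gamma}.
\end{remark}

\subsection{Proof of Theorem \ref{th:lev} (L\'ev\^eque's formula as an upper bound)}

The theorem rests on the following inequality, which will also be used for ducts.

\begin{proposition}\label{prop:key}
Let $m$ be a positive real-analytic function of $q=e^{2\pi iz/L}$ on a neighborhood of $\overline\D$, with $\log m$ subharmonic in $\D$. Then
$$
\E(ym^3)\leq c_0\,\langle m|_{y=0}\rangle .
$$
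\end{proposition}

We shall use the Fiala--Hartman theorem in the following form (\cite{Fiala,Hartman}, see also \cite[Chapter 4]{SST}). Let $M$ be a half-cylinder with a complete smooth metric and a smooth compact boundary. Let $d$ be the distance to $\partial M$, and $l(r)$ the length of $\{d=r\}$. For almost every $r>0$, this level set is a finite union of disjoint piecewise smooth Jordan curves. The function $l$ agrees almost everywhere with a function of locally bounded variation, $l(0+)=l(0)$, and in the sense of distributions
\begin{equation}\label{eq:FH}
l'(r)\leq2\pi\chi(\{d\leq r\})-\int_{\{d\leq r\}}\mathcal K\,dA-\int_{\partial M}\mathsf k_g .
\end{equation}
Here $\chi$ is the Euler characteristic, $\mathcal K$ the Gauss curvature, and $\mathsf k_g$ the geodesic curvature, signed as in the Gauss--Bonnet formula.

\begin{proof}[Proof of Proposition \ref{prop:key}]
Set $W=ym^3$ and $p=\int_0^Lm(x)\,dx$. In the metric $W|dz|^2$ the potential in the energy becomes $1$, so the energy of a function of the distance depends only on the lengths of the parallel curves. We shall compare these lengths with those of the case where $m$ is constant.

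\medskip\noindent\textbf{Step 1. The initial curve.}
For small $\varepsilon>0$, the set $M=\{ym\geq\varepsilon\}\subset\HH/L\Z$ lies above an analytic graph $y=\varepsilon/m(x)+O(\varepsilon^2)$ of slope $O(\varepsilon)$. We endow $M$ with the complete metric $W|dz|^2$, define $d$ and $l$ as above, and introduce the hyperbolic area
$$
\mu(r)=\int_{\{d>r\}}\frac{dx\,dy}{y^2}\in(0,\infty).
$$
As $\varepsilon\to0$, one has $l(0)=\varepsilon^{1/2}(p+o(1))$ and $\mu(0)=\varepsilon^{-1}(p+o(1))$. Therefore
$$
p_\varepsilon:=\big(l(0)^2\mu(0)\big)^{1/3}\longrightarrow p .
$$

\medskip\noindent\textbf{Step 2. Two differential inequalities.}
The curvature is integrable on $M$, and since $\log m$ is subharmonic,
$$
\mathcal K\,dA=-\tfrac12\Delta\log W\,dx\,dy\leq\frac{dx\,dy}{2y^2}.
$$
The total geodesic curvature of the circle $\{y=T\}$ is $\frac12\int_0^L\partial_y\log W\,dx$, which tends to $0$ as $T\to\infty$. The Gauss--Bonnet formula thus gives $\int_M\mathcal K\,dA+\int_{\partial M}\mathsf k_g=0$. For almost every $r$, the set $\{d\leq r\}$ is a compact connected surface with at least two boundary components, so that $\chi\leq0$. Hence \eqref{eq:FH} yields
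\begin{equation}\label{eq:ode1}
l'(r)\leq\int_{\{d>r\}}\mathcal K\,dA\leq\tfrac12\mu(r).
\end{equation}

The Euclidean gradient of $d$ has norm $W^{1/2}$ almost everywhere. By the coarea formula, $\mu$ is absolutely continuous and
$$
-\mu'(r)=\int_{\{d=r\}}\frac{|dz|}{y^2W^{1/2}},\qquad l(r)=\int_{\{d=r\}}W^{1/2}|dz|
$$
for almost every $r$. The divergence theorem for the field $(0,-1/y)$ gives the isoperimetric inequality $\mu(r)\leq\int_{\{d=r\}}|dz|/y$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ode2}
\mu^2\leq-\mu'\,l .
\end{equation}

\medskip\noindent\textbf{Step 3. A monotone quantity.}
By \eqref{eq:ode1} and \eqref{eq:ode2},
$$
(l\sqrt\mu)'=\sqrt\mu\,l'+\frac{l\mu'}{2\sqrt\mu}\leq\tfrac12\mu^{3/2}-\tfrac12\mu^{3/2}=0 .
$$
Thus $l\sqrt\mu\leq p_\varepsilon^{3/2}$ almost everywhere. Inserting this in \eqref{eq:ode2} gives $(\mu^{-3/2})'\geq\frac32p_\varepsilon^{-3/2}$, whence $\mu(r)\leq p_\varepsilon(3r/2)^{-2/3}$. Integrating \eqref{eq:ode1}, we obtain for almost every $r$
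\begin{equation}\label{eq:length}
l(r)\leq l(0)+p_\varepsilon(3r/2)^{1/3}.
\end{equation}

\medskip\noindent\textbf{Step 4. The test function.}
Take $\theta=\Theta\big((3d/2)^{2/3}\big)$ in $M$ and $\theta=1$ below $M$. The energy below $M$ is $O(\varepsilon^2)$. In $M$ we use the coarea formula, the variable $s=(3r/2)^{2/3}$, for which $dr=s^{1/2}ds$, and \eqref{eq:length}:
$$
\int_M\big(|\nabla\theta|^2+W\theta^2\big)\,dx\,dy=\int_0^\infty\frac{l(r)}{s^{1/2}}\big(\Theta'(s)^2+s\Theta(s)^2\big)\,ds\leq c_0p_\varepsilon+Cl(0).
$$
Here $C$ is an absolute constant. Letting $\varepsilon\to0$ proves the proposition.
\end{proof}

\paragraph{Conclusion.}
For $\delta>0$, the proposition applies to $m_\delta(z)=|\phi'(z+i\delta)|^{2/3}$. The integral means of a Hardy function are bounded by its boundary mean, so $\E(ym_\delta^3)\leq c_0I(K)$. Take almost minimizers $\theta_\delta$. They have values in $[0,1]$ and bounded Dirichlet integrals. Along a sequence $\delta\to0$, they converge almost everywhere, and weakly in $W^{1,2}$ on bounded sets, to a function with trace $1$. Weak lower semicontinuity and Fatou's lemma give $\E(y|\phi'|^2)\leq c_0I(K)$. By \eqref{eq:conf},
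$$
E_k(K)\leq E_\infty(K)\leq I(K).
$$
Since $I(RK)=I(K)$, the limit as $R\to\infty$ follows from this bound, \eqref{eq:conf} and Lemma \ref{lem:layer}. \qed

\subsection{Proof of Theorem \ref{th:surf} (maximization with a surface constraint)}\label{sec:surf}

\paragraph{Step 1. Upper bound and nonexistence.}
Let $\surf(K)\leq S$. By Theorem \ref{th:lev} and Jensen's inequality,
$$
E_k(K)\leq I(K)=\big\langle|\phi'|^{2/3}\big\rangle\leq\langle|\phi'|\rangle^{2/3}\leq S^{2/3}.
$$
Moreover $I(K)=S^{2/3}$ if and only if $|\phi'|=S$ almost everywhere on $\R$, that is, $\tau=1/S$. With Theorem \ref{th:lev}, this proves the equivalence in item 2.

Assume that $|\phi'|=S$ almost everywhere on $\R$. Since $\log|\phi'|$ vanishes at $q=0$ and $\log S>0$, the domain is not a Smirnov domain. Since $\phi'\in H^1$, we have $|\phi'|\leq S$ in $\HH$, and the inequality is strict because $\phi'=1$ at $q=0$. The test function $\Theta(S^{2/3}y)$ then gives $\E(y|\phi'|^2)<c_0S^{2/3}$. Hence no admissible fin has effectiveness $S^{2/3}$.

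\paragraph{Step 2. Construction of a profile with uniform shear stress.}
The following lemma is known \cite{DSS,AAN}; we include a short proof.

\begin{lemma}\label{lem:g}
There is a holomorphic function $g$ on $\D$ such that $g(0)=\log S$, $\re g>0$ and $(1-|q|^2)|g'(q)|\leq1/2$, and whose radial limits are purely imaginary almost everywhere.
\end{lemma}

\begin{proof}
Remove from the right half-plane the points of $\varepsilon(\Z+i\Z+i/2)$. Let $g$ be a universal covering map of the resulting domain, with $g(0)=\log S$. This domain contains no disc of radius $\varepsilon$. The Bloch--Landau theorem gives $(1-|q|^2)|g'(q)|\leq C\varepsilon$, which is at most $1/2$ for small $\varepsilon$. Since $\re g>0$, the function $g$ has finite radial limits almost everywhere. They lie on the boundary of the domain, because $g$ is a covering. By the Riesz uniqueness theorem, applied to $1/(1+g)$, each of the countably many punctures is the radial limit only on a null set.
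\end{proof}

We recall the univalence criteria of Becker, Ahlfors and Becker--Pommerenke \cite{Becker,Ahlfors,BP}. A holomorphic function $f$ with nonvanishing derivative is univalent, and extends to a quasiconformal homeomorphism of the plane, as soon as
\begin{equation}\label{eq:becker}
\sup_\D\,(1-|q|^2)|f''/f'|<1\qquad\text{or}\qquad\sup_\HH\,2y|f''/f'|<1,
\end{equation}
according to whether it is defined on $\D$ or on $\HH$.

Take $L=2\pi$ and define $\phi$ by $\phi'(z)=S\exp(-g(e^{iz}))$. Since $2ye^{-y}\leq1-e^{-2y}$, the second condition in \eqref{eq:becker} holds. As $\phi'$ is bounded and equals $1$ at $q=0$, the function $\phi(z)-z$ is periodic and bounded. We choose the constant of integration so that $\phi(\overline\HH)\subset\HH$. Then $K=\CC\setminus\phi(\HH)$ is a fin with $|\phi'|=S$ almost everywhere on $\R$. This completes item 2 and shows that $\mathcal S_\infty(S)=S^{2/3}$.

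\paragraph{Step 3. Large finite conductivities.}
The fins $K^\delta=\CC\setminus\phi(\HH+i\delta)$ have analytic profiles and surface at most $S$, and $I(K^\delta)\to S^{2/3}$ as $\delta\to0$. Hence some fin $K'=RK^\delta$ has $E_\infty(K')$ as close to $S^{2/3}$ as we wish. As $k\to\infty$, almost minimizers for $F_k(K')$ with values in $[0,1]$ have bounded energy, and their gradients tend to $0$ in $L^2$ on the solid. Any weak limit equals $1$ on the solid and so has trace $1$ on the profile. By lower semicontinuity, $F_k(K')\to F_\infty(K')$. This completes item 1.

\paragraph{Step 4. Graphs.}
If $\Gamma$ is a graph, then $\Omega+it\subset\Omega$ for $t>0$, and the maximum principle gives $w(Z+it)\geq w(Z)$. Thus $\re(1/\phi')=(\partial_Yw)\circ\phi\geq0$, and $|\arg\phi'|\leq\pi/2$. As in the classical proof of Kolmogorov's inequality,
$$
|\phi'|^{2/3}\leq\frac{\re\big(\phi'^{\,2/3}\big)}{\cos(\pi/3)}=2\re\big(\phi'^{\,2/3}\big).
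$$
The mean of $\phi'^{\,2/3}$ on each horizontal line is its value at $q=0$, namely $1$. Hence $E_\infty(K)\leq I(K)\leq2$.

Conversely, for $0<\rho<1$ the function $\phi'=(1+\rho e^{iz})/(1-\rho e^{iz})$ has positive real part on $\overline\HH$. It therefore defines a fin whose profile is an analytic graph, and which resembles a comb of thin blades when $\rho$ is close to $1$. By Fatou's lemma,
$$
\liminf_{\rho\to1}I\geq\frac1{2\pi}\int_0^{2\pi}|\cot(x/2)|^{2/3}dx=2 .
$$
We conclude by dilating these fins and using Theorem \ref{th:lev}. \qed

\subsection{Proof of Theorem \ref{th:vol} (maximization with a volume constraint)}

The quantity $\sigma=y^3|\phi'|^2$ is a local P\'eclet number: by Koebe's theorem, it is comparable to the speed times the squared distance to the fin. Both bounds amount to counting the places where $\sigma$ is of order $1$. Steps 1 and 2 give the upper bound, and Steps 3 to 5 the lower bound. Note that $\Lambda\geq1$ and
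\begin{equation}\label{eq:Lambda}
k\min\{1,V/\Lambda\}=\Lambda^{3\gamma}.
\end{equation}

\paragraph{Step 1. An estimate near the base.}
Fix $t\in(\gamma,1)$. In Steps 1 and 2, constants depend only on $t$.

\begin{lemma}\label{lem:count}
For every fin and every $\ell>0$ such that $L/\ell$ is an integer,
$$
\frac1L\int_{\{\im\phi<\ell\}}\sigma^t\,\frac{dx\,dy}{y^2}\leq C\ell^{3t-1}.
$$
\end{lemma}

\begin{proof}
By scaling, we may take $\ell=1$. Choose $\alpha$ with $B(2t)<\alpha<3t-1$, and let $\delta=3t-1-\alpha$. By the definition of $B$, every univalent $f:\D\to\D$ satisfies
\begin{equation}\label{eq:univ}
\int_\D(1-|\zeta|)^{\alpha-1}|f'(\zeta)|^{2t}\leq C .
\end{equation}
For $n,j\in\Z$, set $Q_n=[n,n+1)\times(0,1)$ and $A_{nj}=Q_n\cap\phi^{-1}(Q_j)$. By \eqref{eq:w}, the sets $A_{nj}$ cover $\{\im\phi<1\}$. We apply \eqref{eq:univ} to $1/(\phi-j+i)$, seen as a function of $\zeta=(z-n-i)/(z-n+i)$. On $A_{nj}$, the quantities $|\phi-j+i|$, $|d\zeta/dz|$ and $(1-|\zeta|)/y$ are comparable to $1$. Hence
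$$
\int_{A_{nj}}y^{3t-2}|\phi'|^{2t}\leq Ch_{nj}^\delta,\qquad h_{nj}=\sup_{A_{nj}}y\leq1,
$$
with $h_{nj}=0$ if $A_{nj}$ is empty. It remains to prove that $\sum_{n=1}^L\sum_{j\in\Z}h_{nj}^\delta\leq CL$.

Call the pair $(n,j)$ \emph{close} if $\phi(x+i)$ is within distance $1$ of $Q_j$ for some $x\in[n,n+1]$. Since $\phi$ maps $\HH$ into itself, the Schwarz--Pick lemma then gives $|\phi(n+i)-j|\leq C$. Each $n$ thus belongs to a bounded number of close pairs, and these pairs contribute at most $CL$.

Let $(n,j)$ be another pair and let $x+iy\in A_{nj}$. Let $y_1\in(y,1)$ be the first height at which $\phi(x+iy_1)$ is at distance $1$ from $Q_j$. For $y<u<y_1$, the disc of center $x+iu$ and radius $u/2$ lies in $Q_n^*=(n-1,n+2)\times(0,2)$. By the Schwarz--Pick lemma, its image lies in the disc $D_j$ of center $j$ and of some absolute radius. Let $a_{nj}$ be the area of $\phi(Q_n^*)\cap D_j$. The mean value inequality for $|\phi'|^2$ on these discs and Fubini's theorem give
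$$
1\leq\Big(\int_y^{y_1}|\phi'(x+iu)|\,du\Big)^2\leq\log\frac1y\int_y^{y_1}u|\phi'(x+iu)|^2du\leq Ca_{nj}\log\frac1y .
$$
Therefore $h_{nj}^\delta\leq\exp(-\delta/(Ca_{nj}))\leq C'a_{nj}$. Since $\phi$ is injective, $\sum_{n\in\Z}a_{nj}\leq3|D_j|$. By periodicity,
$$
\sum_{n=1}^L\sum_{j\in\Z}a_{nj}=\sum_{j=1}^L\sum_{n\in\Z}a_{nj}\leq CL,
$$
which ends the proof.
\end{proof}

\paragraph{Step 2. The upper bound.}
Let $\vol(K)\leq V$. After replacing $L$ by a multiple, we can choose $\ell\in[\Lambda,2\Lambda]$ with $L/\ell$ an integer. Define $\theta_1$ by $\theta_1\circ\phi=\min\{1,(2-\sigma)_+\}$ in $\Omega$, and $\theta_1=1$ elsewhere. The Schwarz--Pick lemma gives $\sigma\circ\phi^{-1}\leq wY^2$, so $\theta_1=1$ near $\Gamma$. Koebe's theorem gives $|\nabla\log\sigma|\leq C/y$. Hence
$$
|\nabla(\theta_1\circ\phi)|^2+y|\phi'|^2(\theta_1\circ\phi)^2\leq C\sigma^t/y^2 .
$$
We use the test function $\theta_1\,(1-Y/\ell)_+$. By Lemma \ref{lem:count} and \eqref{eq:Lambda},
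$$
F_k(K)\leq C\ell^{3t-1}+\frac{2}{L\ell^2}\int_{\{0<Y<\ell\}}\kappa
\leq C\ell^{3t-1}+\frac2\ell+\frac{2k\min\{\ell,V\}}{\ell^2}\leq C\Lambda^{3t-1}.
$$
As $t>\gamma$ is arbitrarily close to $\gamma$, this is the upper bound of the theorem.

\paragraph{Step 3. A building block.}
Now fix $t\in(1/3,\gamma)$ and $\beta$ with $3t-1<\beta<B(2t)$. There are arbitrarily small numbers $\eta>0$ and univalent maps $f:\D\to\D$ such that
$$
\int_0^1|f'(e^{-4\pi\eta}e^{2\pi ix})|^{2t}dx\geq\eta^{-\beta}.
$$
For $y>-2\eta$, set
$$
\psi(z)=z+\frac1{2\pi i}\log\frac{f(\zeta)-f(0)}{\zeta f'(0)},\qquad\zeta=e^{-4\pi\eta}e^{2\pi iz}.
$$
This map is univalent and commutes with $z\mapsto z+1$. Since $\psi'=\zeta f'(\zeta)/(f(\zeta)-f(0))$, we have $|\psi'|\geq|f'(\zeta)|/4$ on $\R$. The classical bound $|\log(f_1(\zeta)/\zeta)|\leq2|\log(1-|\zeta|)|$ for normalized univalent functions $f_1$ gives
\begin{equation}\label{eq:A}
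|\psi(z)-z|\leq A:=C\log(1/\eta)\qquad\text{for }y\geq-\eta,
\end{equation}
where $C$ is absolute and $A\geq1$.

Modulo $1$, the curve $\psi(\R-i\eta)$ is an analytic Jordan curve lying above the height $-2A$. We may therefore redefine $\psi$ on $\{y<-\eta\}$ so that it becomes a diffeomorphism of $\CC$ which commutes with $z\mapsto z+1$ and is the identity for $y\leq-3A$. This diffeomorphism is quasiconformal.

Let $b=\lceil20A/\eta\rceil$. For each digit $e\in\{0,\dots,b-1\}$, let $a_e$ be the maximum of $|\psi'|$ on $[e/b,(e+1)/b]$. By Koebe's theorem, there is an absolute constant $c_1\in(0,1)$ such that $|\psi'|\geq c_1a_e$ within distance $\eta/4$ of this interval. Set $\rho_e=c_1^2a_e^2/b^3$. By \eqref{eq:A} and Cauchy's estimate, $a_e\leq b$. Moreover $\sum_e\rho_e^t\geq c\,b^{1-3t}\eta^{-\beta}$ with $c$ independent of $\eta$. Since $\beta>3t-1$, we can fix $\eta$ so small that
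\begin{equation}\label{eq:rho}
0<\rho_e\leq\tfrac12\quad\text{for all }e,\qquad\sum_e\rho_e^t\geq1 .
\end{equation}
From now on, constants may depend on $t$ and $\psi$, but not on $k$ or $V$.

\paragraph{Step 4. The snowflake.}
Set $\psi_j(z)=b^{-j}\psi(b^jz)$ and $\Phi_j=\psi_0\circ\dots\circ\psi_{j-1}$, with $\Phi_0$ the identity. Suppose that $\im z\geq-3Ab^{-j}$, and let $z_p=\psi_{p+1}\circ\dots\circ\psi_{j-1}(z)$ for $0\leq p<j$. A downward induction based on \eqref{eq:A} gives
\begin{equation}\label{eq:orbit}
|z_p-z|\leq2Ab^{-p-1},\qquad\im(b^pz_p)\geq-5A/b\geq-\eta/4 .
\end{equation}
Hence $\Phi_j$ is conformal on $\{y\geq-3Ab^{-j}\}$, and $|\Phi_j(z)-z|\leq2A$ there. The map $\psi_j$ preserves this half-plane and is the identity outside it. It follows that, at each point, at most one factor of $\Phi_n$ fails to be conformal. The maps $\Phi_n$ are thus quasiconformal with a constant independent of $n$. They are conformal on $\overline\HH$ and equal to the identity for $y\leq-3A$.

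Let $J\subset[0,1]$ be a $b$-adic interval of generation $j\leq n$, with digits $e_0,\dots,e_{j-1}$, and set $\rho_J=\rho_{e_0}\cdots\rho_{e_{j-1}}$. We claim that
\begin{equation}\label{eq:deriv}
y^3|\Phi_n'(x+iy)|^2\geq c\,\rho_J\qquad\text{for }x\in J,\quad|J|/2<y<|J| .
\end{equation}
Write $\Phi_n=\Phi_j\circ\Psi$ with $\Psi(z)=b^{-j}\Phi_{n-j}(b^jz)$. Koebe's theorem, applied to $\exp(2\pi i\Phi_{n-j})$ as a univalent function on $\D$, gives $|\Psi'(z)|\geq c$ at the points $z=x+iy$ considered. Also $|\Psi(z)-x|\leq3Ab^{-j}$. We may thus apply \eqref{eq:orbit} starting from $\Psi(z)$, which yields $|b^pz_p-b^px|\leq\eta/4$. Consequently $|\psi_p'(z_p)|\geq c_1a_{e_p}$ for each $p<j$, and \eqref{eq:deriv} follows from the chain rule.

We may assume $\Lambda\geq2$, since otherwise the bare wall gives the lower bound. Take $n=\lceil3\log_2\Lambda\rceil$. Let $\mathcal J$ be the family of maximal $b$-adic intervals with $\rho_J\leq\Lambda^{-3}$. By \eqref{eq:rho}, they partition $[0,1]$, have generation at most $n$, and satisfy $\sum_{\mathcal J}\rho_J^t\geq1$. Using also their maximality, we get
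\begin{equation}\label{eq:family}
\#\mathcal J\geq\Lambda^{3t},\qquad\rho_J\geq c\Lambda^{-3}\quad\text{for }J\in\mathcal J .
\end{equation}

Set $G=\Lambda(\Phi_n+3iA)$ and $\Omega=G(\HH)$. This domain has period $\Lambda$, its boundary $\Gamma$ is analytic, and $w\circ G=\Lambda y$ on $\HH$. The region between the base and $\Gamma$ is $U=G(\{-3A<y<0\})$, and its height is at most $5A\Lambda$.

\begin{lemma}\label{lem:low}
For every $k'>0$ and every periodic function $\theta\in W^{1,2}_{\rm loc}$ equal to $1$ on the base,
$$
k'\int_U|\nabla\theta|^2+\int_\Omega\big(|\nabla\theta|^2+w\theta^2\big)\geq c\min\{\Lambda^{3t},k'/n^2\}.
$$
\end{lemma}

\begin{proof}
Let $u=\theta\circ G$, and let $u_J$ be the mean of $u$ on $J$. The integral over $\Omega$ equals $\int_\HH(|\nabla u|^2+\Lambda^3y|\Phi_n'|^2u^2)$. For $J\in\mathcal J$, \eqref{eq:deriv} and \eqref{eq:family} show that the coefficient of $u^2$ is at least $c|J|^{-2}$ on the upper half of the square $J\times(0,|J|)$. Integrating along vertical segments, we see that this square contributes at least $cu_J^2$. The squares are disjoint, so the lemma holds if $u_J\geq1/2$ for all $J\in\mathcal J$.

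Otherwise, take $J\in\mathcal J$ with $u_J<1/2$. Consider the nested squares $J'\times(-|J'|,0)$, where $J'$ is $J$ or one of its at most $n$ ancestors. Let $N$ be the $L^2$ norm of $\nabla u$ on $\{-3A<y<0\}$. By the Poincar\'e inequality, the means of $u$ on two consecutive squares differ by at most $CN$. By the trace inequality, the mean on the smallest square is within $CN$ of $u_J$, and the mean on the largest one is within $CN$ of $1$. Hence $1/2\leq CnN$. Finally $N^2\leq C\int_U|\nabla\theta|^2$, because $G$ is uniformly quasiconformal.
\end{proof}

\paragraph{Step 5. Hollowing the fin and conclusion.}
Let $\nu=\min\{1,V/\Lambda\}/(20A)$. For a large integer $j$, introduce the horizontal and vertical bars
$$
H_j=\{jY/\Lambda\in[0,\nu]+\Z\},\qquad H_j'=\{jX/\Lambda\in[0,\nu]+\Z\},
$$
and set
$$
K_j=\{Y\leq0\}\cup\Big(\overline U\cap\big(H_j\cup H_j'\cup\{\operatorname{dist}(\cdot,\Gamma)\leq1/j\}\big)\Big).
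$$
This is a fin with fluid domain $\Omega$, and $\limsup_j\vol(K_j)\leq10A\Lambda\nu\leq V/2$.

Let $\theta_j$ be almost minimizers for $F_k(K_j)$, with values in $[0,1]$. Their energies are bounded, since $F_\infty(K_j)$ does not depend on $j$. Up to a subsequence, they converge to some $\theta$, weakly in $W^{1,2}$ and strongly in $L^2$ on bounded sets. For a smooth periodic function $v$ compactly supported in $U$ modulo $\Lambda$, an integration by parts along the bars gives
$$
\int_{U\cap H_j}|\partial_X\theta_j|^2\geq\int_{U\cap H_j}\big(-2\theta_j\partial_Xv-v^2\big)\longrightarrow\nu\int_U\big(2v\,\partial_X\theta-v^2\big).
$$
The supremum of the limit over $v$ is $\nu\int_U|\partial_X\theta|^2$. The same argument applies to $\partial_Y$ and $H_j'$. Therefore, along the subsequence,
$$
\liminf_j\Lambda F_k(K_j)\geq k\nu\int_U|\nabla\theta|^2+\int_\Omega\big(|\nabla\theta|^2+w\theta^2\big).
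$$
By \eqref{eq:Lambda}, $k\nu=\Lambda^{3\gamma}/(20A)$. Since $n\leq C\log\Lambda$ and $t<\gamma$, Lemma \ref{lem:low} gives $\mathcal V_k(V)\geq c\Lambda^{3t-1}$. As $t$ is arbitrarily close to $\gamma$, the theorem is proved. \qed

\section{Comments and conclusion}\label{sec:ccl}
\subsection{Extension of Theorems \ref{th:lev} and \ref{th:surf} to pressure-driven flows}

Consider a straight duct whose cross-section $D$ is bounded by an analytic Jordan curve, for instance a tube with any number of smooth internal fins. The speed of the Poiseuille flow solves $-\Delta w=1$ in $D$, with $w=0$ on $\partial D$. For perfectly conducting, exponentially heated walls, the heat flux is
$$
F(D,\lambda)=\min\Big\{\int_D\big(|\nabla\theta|^2+\lambda w\theta^2\big),\ \ \theta-1\in W_0^{1,2}(D)\Big\},
$$
where $\lambda>0$ is proportional to the P\'eclet number. We write $|D|$ for the area and $|\partial D|$ for the perimeter.

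\begin{theorem}\label{th:duct}
For every such duct and every $\lambda>0$,
$$
\lambda^{-1/3}F(D,\lambda)\leq c_0\int_{\partial D}|\nabla w|^{1/3}ds\leq c_0\,|D|^{1/3}|\partial D|^{2/3}.
$$
The first inequality becomes an equality in the limit $\lambda\to\infty$. Moreover, let $A_0>0$ and $P_0\geq\sqrt{4\pi A_0}$. The supremum of $\lambda^{-1/3}F(D,\lambda)$ over all $\lambda>0$ and all such ducts with $|D|\leq A_0$ and $|\partial D|\leq P_0$ is $c_0A_0^{1/3}P_0^{2/3}$.
\end{theorem}

\begin{proof}
Let $f:\D\to D$ be conformal. It extends holomorphically beyond $\overline\D$, with nonvanishing derivative. The function $4\,w\circ f$ is the Poisson integral of $|f|^2$ minus $|f|^2$, which can be written as
\begin{equation}\label{eq:torsion}
w(f(q))=\frac{1-|q|^2}{2}\,\omega(q),\qquad\omega(q)=\frac1{4\pi}\int_{|\zeta|=1}\Big|\frac{f(\zeta)-f(q)}{\zeta-q}\Big|^2|d\zeta| .
\end{equation}
The function $\omega$ is positive and real-analytic near $\overline\D$. It is an integral of squared moduli of holomorphic functions, so $\log\omega$ is subharmonic. On the unit circle, $\omega=|f'|\,|\nabla w|\circ f$.

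Set $m=(\omega|f'|^2)^{1/3}$, $q=e^{iz}$ and $L=2\pi$. Since a point has zero capacity,
$$
F(D,\lambda)=2\pi\,\E(\lambda W),\qquad W=\tfrac12(1-e^{-2y})e^{-2y}m^3\leq ym^3 .
$$
Furthermore $\int_0^{2\pi}m(x)\,dx=\int_{\partial D}|\nabla w|^{1/3}ds$. The first inequality follows from Proposition \ref{prop:key}, and its asymptotic sharpness from Lemma \ref{lem:layer}. The second one is H\"older's inequality, because $\int_{\partial D}|\nabla w|\,ds=|D|$.

For the last claim, we scale so that $A_0=\pi$ and $P_0=2\pi S$. If $S=1$, the disc gives the result. If $S>1$, take $g$ from Lemma \ref{lem:g}, fix $0<\rho<1$, and define $f_n$ by
$$
f_n(0)=0,\qquad f_n'(q)=S\exp\big(-g(\rho q^n)\big).
$$
Since $n|q|^{n-1}(1-|q|^2)\leq1-|q|^{2n}$, the first condition in \eqref{eq:becker} holds. Thus $D_n=f_n(\D)$ is bounded by an analytic Jordan curve. We have $|f_n'|\leq S$, and $f_n'\to1$ locally uniformly in $\D$. Hence $|\partial D_n|\leq P_0$, $|D_n|\to\pi$, and $f_n$ tends to the identity uniformly on $\overline\D$. Formula \eqref{eq:torsion} then gives $\liminf_n\min_{|q|=1}\omega_n\geq1/2$, so that
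$$
\liminf_{n\to\infty}\int_{\partial D_n}|\nabla w_n|^{1/3}ds\geq2^{-1/3}\int_0^{2\pi}\big|S\exp(-g(\rho e^{ix}))\big|^{2/3}dx .
$$
As $\rho\to1$, the right-hand side tends to $2^{2/3}\pi S^{2/3}=A_0^{1/3}P_0^{2/3}$. Shrinking $D_n$ by a factor tending to $1$ enforces the area constraint.
\end{proof}

\begin{remark}
Equality in the second inequality means that $|\nabla w|$ is constant on $\partial D$. This is Serrin's overdetermined problem, whose only smooth bounded solutions are discs. Zhang \cite{Zhang} recently showed that the Smirnov condition is a sharp assumption for this rigidity in the plane. Theorem \ref{th:duct} shows that the rigidity does not lower the supremum of the heat flux, whatever the isoperimetric ratio allowed.
\end{remark}

\subsection{Conclusion and perspectives}

For longitudinal fins in a shear flow, solving for the fluid removes the infinite flux found in \cite{MNP}, but wrinkles remain useful. A surface ratio $S$ is worth $S^{2/3}$ and no more. Lipschitz graphs cannot go beyond a factor $2$, while fins with many generations of ribs reach an arbitrarily large effectiveness when $k$ and $kV$ are large.

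Several questions are not settled here.
\begin{itemize}
\item We have characterized $\gamma$ but not computed it. To our knowledge, the values of $B$ on $(2/3,1)$ are unknown.
\item For a fixed finite $k$, we do not know the exact values of $\mathcal S_k(S)$ and $\mathcal V_k(V)$, nor whether they are attained.
\item For a base temperature that jumps at $\xi=0$, Theorem \ref{th:lev} bounds the Laplace transform of the flux (Remark \ref{rk:model}). We have not proved the corresponding bound at each $\xi$.
\item The proofs use that the flow is parallel to the fins and that its cross-section is simply connected. They do not cover an axisymmetric fin in a cross-flow, where pressure forces act and thermal layers can restart.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Ahlfors} L. V. Ahlfors, \emph{Sufficient conditions for quasiconformal extension}, Ann. of Math. Studies 79 (1974), 23--29.
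\bibitem{AAN} A. B. Aleksandrov, J. M. Anderson and A. Nicolau, \emph{Inner functions, Bloch spaces and symmetric measures}, Proc. London Math. Soc. 79 (1999), 318--352.
\bibitem{Bechert} D. W. Bechert and M. Bartenwerfer, \emph{The viscous flow on surfaces with longitudinal ribs}, J. Fluid Mech. 206 (1989), 105--129.
\bibitem{Becker} J. Becker, \emph{L\"ownersche Differentialgleichung und quasikonform fortsetzbare schlichte Funktionen}, J. Reine Angew. Math. 255 (1972), 23--43.
\bibitem{BP} J. Becker and Ch. Pommerenke, \emph{Schlichtheitskriterien und Jordangebiete}, J. Reine Angew. Math. 354 (1984), 74--94.
\bibitem{BS} D. Beliaev and S. Smirnov, \emph{Random conformal snowflakes}, Ann. of Math. 172 (2010), 597--615.
\bibitem{Blyth} M. G. Blyth and C. Pozrikidis, \emph{Heat conduction across irregular and fractal-like surfaces}, Int. J. Heat Mass Transfer 46 (2003), 1329--1339.
\bibitem{CJ} L. Carleson and P. W. Jones, \emph{On coefficient problems for univalent functions and conformal dimension}, Duke Math. J. 66 (1992), 169--206.
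\bibitem{CP} J. Clunie and Ch. Pommerenke, \emph{On the coefficients of univalent functions}, Michigan Math. J. 14 (1967), 71--78.
\bibitem{DT} C. R. Doering and I. Tobasco, \emph{On the optimal design of wall-to-wall heat transport}, Comm. Pure Appl. Math. 72 (2019), 2385--2448.
\bibitem{Duffin} R. J. Duffin, \emph{A variational problem relating to cooling fins}, J. Math. Mech. 8 (1959), 47--56.
\bibitem{Duren} P. L. Duren, \emph{Univalent Functions}, Springer, 1983; \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.
\bibitem{DSS} P. L. Duren, H. S. Shapiro and A. L. Shields, \emph{Singular measures and domains not of Smirnov type}, Duke Math. J. 33 (1966), 247--254.
\bibitem{Fiala} F. Fiala, \emph{Le probl\`eme des isop\'erim\`etres sur les surfaces ouvertes \`a courbure positive}, Comment. Math. Helv. 13 (1941), 293--346.
\bibitem{Halsey} T. C. Halsey and M. Leibig, \emph{The double layer impedance at a rough surface: theoretical results}, Ann. Physics 219 (1992), 109--147.
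\bibitem{Hartman} P. Hartman, \emph{Geodesic parallel coordinates in the large}, Amer. J. Math. 86 (1964), 705--727.
\bibitem{KL} M. Keldysh and M. Lavrentiev, \emph{Sur la repr\'esentation conforme des domaines limit\'es par des courbes rectifiables}, Ann. Sci. \'Ecole Norm. Sup. 54 (1937), 1--38.
\bibitem{Kulikov} A. Kulikov, \emph{Functionals with extrema at reproducing kernels}, Geom. Funct. Anal. 32 (2022), 938--949.
\bibitem{Leveque} A. L\'ev\^eque, \emph{Les lois de la transmission de chaleur par convection}, Ann. Mines 13 (1928).
\bibitem{Makarov} N. G. Makarov, \emph{Fine structure of harmonic measure}, St. Petersburg Math. J. 10 (1999), 217--268.
\bibitem{MNP} G. Marck, G. Nadin and Y. Privat, \emph{What is the optimal shape of a fin for one dimensional heat conduction?}, SIAM J. Appl. Math. 74 (2014), 1194--1218; arXiv:1310.2214.
\bibitem{PW} L. E. Payne and H. F. Weinberger, \emph{Some isoperimetric inequalities for membrane frequencies and torsional rigidity}, J. Math. Anal. Appl. 2 (1961), 210--216.
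\bibitem{Pom} Ch. Pommerenke, \emph{Boundary Behaviour of Conformal Maps}, Springer, 1992.
\bibitem{PA} S. Prabala and S. Alben, \emph{Simultaneous optimization of fluid flows and wall shapes for heat transfer enhancement in channels}, arXiv:2612.42347.
\bibitem{Schmidt} E. Schmidt, \emph{Die W\"arme\"ubertragung durch Rippen}, Z. Ver. Dtsch. Ing. 70 (1926).
\bibitem{ShahLondon} R. K. Shah and A. L. London, \emph{Laminar Flow Forced Convection in Ducts}, Academic Press, 1978.
\bibitem{SST} K. Shiohama, T. Shioya and M. Tanaka, \emph{The Geometry of Total Curvature on Complete Open Surfaces}, Cambridge University Press, 2003.
\bibitem{Zhang} Y. R.-Y. Zhang, \emph{Serrin's overdetermined theorem and weak Bernoulli laws without Alt--Caffarelli regularity}, arXiv:2605.02034.
\end{thebibliography}

\end{document}
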